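# Poisoning a Set of Predictions: Optimal Rates for Any Number of Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker alters an $\eta$ fraction of a training set after seeing $n$ test examples. How much damage can the best learner be forced to suffer on them? For a class of VC dimension $d$, the optimal excess error was known to be $\tilde\Theta(\sqrt{\eta d})$ for one target and $\Theta(\eta)$ for the whole population. We show that for every $n$ it is, up to logarithmic factors and a cap at $1$,
$$\eta+\sqrt{\eta d/n}+\sqrt\eta\,(d/n)^{1/4}.$$
This holds for every VC class, under label poisoning on any domain and under arbitrary replacement on a finite domain. We also determine the realizable rate. The Gibbs learner, which suffices for one target, is polynomially suboptimal for a set. A small quadratic correction makes it optimal, and the corrected learner applies to any bounded loss. Its analysis rests on a nonlinear form of Maurey's lemma, which controls the influence of finite changes to the data without linearizing.

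## 1 Introduction

Influence functions trace a prediction back to the training examples responsible for it, and they suggest how to change that prediction by tampering with those examples [12]. Khanna, Kim, Ghosh and Koyejo [11] used Fisher kernels to pass from one prediction to a set. They observed that this also yields training side attacks aimed at several test examples together, and they proposed robust learning as a direction for further work.

Their observation raises a question that a local expansion around one model cannot settle. Can a small group of training examples control many predictions for the price of one, whatever the learner does? Or can a learner make the attacker pay for each target?

We find three regimes. The price of an attack grows linearly in the number of targets up to the VC dimension, then grows as a square root, and finally saturates. Our contributions are these.

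- We determine the minimax error for every test set size, in the agnostic and realizable settings, up to logarithmic factors (Theorem 1).
- We give a learner that attains the agnostic rate. It needs only loss values, so its guarantee also covers nonconvex black box models (Theorem 2).
- We bound the metric entropy of the set of all outcomes of attacks on this learner, in two norms at once (Proposition 5).
- We construct a label flipping attack under which the attacked test labels are exactly unbiased given what the learner sees (Appendix A.4).

**Related work**: Gao, Karbasi and Mahmoody [7] studied learnability when the attacker knows one test example. The closest results to ours are the optimal rates for that case: $\Theta(\eta d)$ in the realizable setting, by Hanneke et al. [8], and $\tilde\Theta(\sqrt{\eta d})$ in the agnostic setting, by Chornomaz et al. [5]. At the other extreme, attacks on the population error form the nasty noise model, whose rate is $\Theta(\eta)$ [3]. Collective certificates [4] bound how many predictions of a given ensemble can be changed together, but do not give minimax rates. We know of no earlier sharp rate between the two extremes.

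We borrow several ideas. The Gibbs learner is the exponential mechanism [13], and objectives that combine entropy with a quadratic term appear in Q-aggregation [6]. Proposition 5 combines Maurey's sampling argument [15] with the potential argument of multiplicative weights, as used in [9]. Making a function value small before making its gradient small is a device from [14]. Our lower bound, like that of [5], perturbs biased coins placed on a shattered set.

## 2 Background

For a probability measure $Q$, write $Qg=\int g\,dQ$ and $\|g\|_Q^2=Qg^2$. A sample is identified with its empirical measure. The letters $c,C$ denote positive absolute constants. We make the usual measurability assumptions.

### 2.1 Set-Targeted Poisoning

Each model $h$ in a class $\mathcal H$ has a loss $\ell_h(z)\in[0,1]$ on an example $z$. In binary classification, $z=(x,y)\in\mathcal X\times\{\pm1\}$ and $\ell_h(z)=\mathbf 1[h(x)\ne y]$.

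A training set $S\sim\mathcal D^t$ and a test set $T\sim\mathcal D^n$ are drawn independently. The attacker sees both, including their labels, and produces $S'$ by changing at most $\eta t$ training examples. An example $z$ may be changed to any member of a fixed *menu* $\mathsf M(z)\ni z$. Let $A$ bound the menu sizes. Two cases are basic:

- **Label poisoning:** $\mathsf M(x,y)=\{(x,-1),(x,1)\}$, so $A=2$.
- **Arbitrary replacement:** $\mathsf M(z)=\mathcal X\times\{\pm1\}$, so $A=2|\mathcal X|$.

The learner sees $S'$ and returns a predictor, which need not belong to $\mathcal H$. The attacker knows the learner but not its random coins. Let $f_{S'}(z)$ be the learner's loss at $z$, averaged over those coins. Define
$$\mathrm{Risk}=\mathbb E_{S,T}\sup_{S'}Tf_{S'},\qquad \mathrm{OPT}=\inf_{h\in\mathcal H}\mathcal D\ell_h .$$
The minimax excess error is $\mathcal E=\inf_{\text{learner}}\sup_{\mathcal D}(\mathrm{Risk}-\mathrm{OPT})$. Restricting to distributions with $\mathrm{OPT}=0$ defines $\mathcal E_0$.

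The risk of a fixed learner is nonincreasing in $n$. Indeed, an average over $T$ is an average of averages over its subsets of any given size.

### 2.2 Standard Tools

We use Pinsker's inequality $\mathrm{KL}(w\|w')\ge\frac12\|w-w'\|_1^2$ and the change of measure inequality
$$\mathbb E_w g\le \mathrm{KL}(w\|w')+\ln\mathbb E_{w'}e^g. \tag{1}$$

Let $T$ consist of $n$ draws without replacement from a sample $P$. Exponential moments of $Tg$ are at most those under sampling with replacement [10, Theorem 4]. Hence Bernstein's bound and [2, Corollary 2.6] give
$$\mathbb E\max_{g\in\mathcal G}(T-P)g\le\sigma\sqrt{\frac{2\ln|\mathcal G|}{n}}+\frac{2B\ln|\mathcal G|}{3n} \tag{2}$$
for any finite family $\mathcal G$ whose members satisfy $\|g\|_P\le\sigma$ and $\|g\|_\infty\le B$.

A class of VC dimension $d$ induces at most $(m+1)^d$ labelings of $m$ inputs. A member chosen to agree with a fixed $h\in\mathcal H$ on $m$ i.i.d. inputs has expected disagreement with $h$ at most $Cd\ln(m+1)/m$ [1].

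## 3 A Learner for Sets of Predictions

Let $\mathcal H$ be finite, and let $b>0$ satisfy $b\ge\ln|\mathcal H|$. For a distribution $w$ on $\mathcal H$, write $f_w=\sum_hw_h\ell_h$. Given $\beta\ge b$ and a sample $Q$, define
$$\Phi_Q(w)=\mathrm{KL}(w\|\mathrm{unif})+\beta\,Qf_w+\frac b2\|f_w\|_Q^2. \tag{3}$$
This function is strictly convex, and its minimizer has full support.

> **Algorithm 1: Corrected Gibbs Learner**
>
> **Input:** a possibly poisoned sample $S'$, and parameters $b\le\beta$.
>
> 1. Compute the minimizer $w$ of $\Phi_{S'}$.
> 2. Return a model $h\sim w$.

Without the last term of (3), this is the Gibbs learner $w_h\propto\exp(-\beta S'\ell_h)$. With it, the optimality condition reads
$$w_h\propto\exp\Big(-\frac1t\sum_{z\in S'}\big(\beta+bf_w(z)\big)\ell_h(z)\Big).$$
Thus the correction gives slightly more weight to the examples that the mixture finds hard. The entropy term limits how far an attack can move any one prediction, and the quadratic term limits how many predictions can move together.

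## 4 Analysis

Define
$$\rho=\min\Big\{1,\ \eta+\sqrt{\tfrac{\eta d}{n}}+\sqrt\eta\,\big(\tfrac dn\big)^{1/4}\Big\},\qquad
\rho_0=\min\Big\{1,\ \eta+\min\big\{\eta d,\sqrt{\tfrac{\eta d}{n}}\big\}\Big\}.$$
The theorems of this section are proved in the appendix.

**Theorem 1.** *Let $\mathcal H$ be any binary class of VC dimension $d\ge1$. Let $0<\eta\le1/4$, $n\ge1$ and $t\ge C(n+\ln(1/\eta))/\eta$. Consider label poisoning on any domain, or arbitrary replacement on a finite domain, and put $L=\ln(Ad/\eta)$. Then*
$$c\,\rho\le\mathcal E\le CL^{3/2}\rho .$$
*If $d\ge2$, then also*
$$c\,\rho_0\le\mathcal E_0\le CL\,\rho_0 .$$
*The upper bounds are attained by randomized learners that return a member of $\mathcal H$. The lower bounds use only label flips, and hold even if the learner is shown all $n$ test inputs.*

**Discussion:** At $n=1$ and as $n\to\infty$, the rates agree with those of [8, 5] and [3]. Table 1 inverts the agnostic rate. For $n\le d$, attacking $n$ predictions together costs as much as attacking them separately. Savings begin at $n\approx d$, and knowledge of the test set remains useful to the attacker until $n\approx d/\epsilon^2$.

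| Number of targets | Poisoned fraction needed |
|---|---|
| $n\le d$ | $\epsilon^2\,n/d$ |
| $d\le n\le d/\epsilon^2$ | $\epsilon^2\sqrt{n/d}$ |
| $n\ge d/\epsilon^2$ | $\epsilon$ |

*Table 1: The budget that forces excess error $\epsilon\le c$ on the best learner, up to logarithmic factors.*

### 4.1 Black Box Models

The agnostic upper bound does not use the structure of binary classification.

**Theorem 2.** *Let $\mathcal H$ be finite, with any loss in $[0,1]$ and any menus of size at most $A$. Put*
$$\bar\eta=\eta+\frac nt,\qquad \Lambda=\ln\big(2(t+n)A+1\big),\qquad \Gamma=\Big(\frac{b\Lambda}n+\sqrt{\frac{b\Lambda}n}\Big)\log_2(4n).$$
*Algorithm 1 with $b/\beta=\min\{1,7\sqrt{\bar\eta\Gamma}\}$ satisfies*
$$\mathrm{Risk}\le\mathrm{OPT}+2\bar\eta+21\sqrt{\bar\eta\Gamma}.$$

For example, suppose a model has $p$ parameters in a ball of radius $R$, and its loss is $G$-Lipschitz in them. Passing to an $(\eta/G)$-net gives $b=p\ln(1+2RG/\eta)$ and raises $\mathrm{OPT}$ by at most $\eta$. No convexity is needed.

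For finite classes, some guarantees need no restriction on the menus.

**Theorem 3.** *Let $\mathcal H$ be finite, with any loss in $[0,1]$ and possibly infinite menus. Each of the following bounds holds for the Gibbs learner with a suitable $\beta$:*
$$\begin{aligned}
\mathrm{Risk}&\le\mathrm{OPT}+2\bar\eta+2(\bar\eta b/n)^{1/3},\\
\mathrm{Risk}&\le2\,\mathrm{OPT}+4\bar\eta+4\sqrt{\bar\eta b/n},\\
\mathrm{Risk}&\le e^2(\mathrm{OPT}+\bar\eta b).
\end{aligned}$$

## 5 Relationship with Influence Functions

An influence function describes an infinitesimal change to the data. An attack is a finite change, and it can alter the influence function itself in a way that depends on $T$. This section shows how to control that dependence.

### 5.1 Every attack is a linear tilt

Fix a sample $P$ and a finite set $V$ of examples containing its support. Sup norms are taken over $V$. For $s\in\mathbb R^V$, write $\langle s,g\rangle=\sum_{z\in V}s(z)g(z)$ and define
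$$F(s)=\max_w\ \langle s,f_w\rangle-\Phi_P(w).$$
Let $w^s$ be the maximizer, and put $f^s=f_{w^s}$.

**Lemma 4.** *If $Q$ is supported on $V$, the minimizer of $\Phi_Q$ equals $w^s$ for some $s$ with $\|s\|_1\le2\beta\|Q-P\|_1$.*

*Proof.* Let $w$ minimize $\Phi_Q$, and set $s(z)=(\beta+bf_w(z))(P(z)-Q(z))$. The convex functions $\Phi_Q$ and $v\mapsto\Phi_P(v)-\langle s,f_v\rangle$ have the same gradient at $w$, so $w$ minimizes both. Finally, $0\le\beta+bf_w\le2\beta$. ∎

Since $w^s$ has full support, the first order term vanishes when we expand around it. For every $w$,
$$\langle s,f_w\rangle-\Phi_P(w)=F(s)-\mathrm{KL}(w\|w^s)-\frac b2\|f_w-f^s\|_P^2. \tag{4}$$
Add $\langle u,f_w\rangle$ to both sides, and note that $\langle u,f_w-f^s\rangle\le\|u\|_1\|w-w^s\|_1$. Maximizing over $w$ and using Pinsker's inequality gives
$$F(s+u)\le F(s)+\langle u,f^s\rangle+\tfrac12\|u\|_1^2. \tag{5}$$
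Now define $\Psi_s(r)=F(r)-F(s)-\langle r-s,f^s\rangle$. Applying (4) at $r$ with $w=w^s$ gives
$$\Psi_s(r)=\mathrm{KL}(w^s\|w^r)+\frac b2\|f^r-f^s\|_P^2. \tag{6}$$
Equations (5) and (6) and Pinsker's inequality imply
$$\|f^r-f^s\|_\infty^2+b\|f^r-f^s\|_P^2\le\|r-s\|_1^2. \tag{7}$$

So the influence of one example, per unit of tilt, is at most $1$ at every point and at most $b^{-1/2}$ in root mean square.

### 5.2 A few examples explain any attack

If $s\mapsto f^s$ were affine, Maurey's lemma would approximate any attack by a few influence vectors. The next result obtains such an approximation for the nonlinear map, with a uniform error of order $1/K$.

**Proposition 5.** *Let $k>0$, $\|s\|_1\le k$, and let $K\ge1$ be an integer. There is a vector $r$, which is a sum of at most $2K$ terms $\pm(k/K)\delta_z$ with $z\in V$, such that*
$$\|f^r-f^s\|_\infty\le\frac{3k}K,\qquad\|f^r-f^s\|_P\le\frac{2k}{\sqrt{bK}}. \tag{8}$$
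*There are at most $(2|V|+1)^{2K}$ vectors of this form.*

*Proof.* Put $a=k/K$. Let $\xi$ equal $a\,\mathrm{sign}(s(z))\delta_z$ with probability $|s(z)|/k$. Split any remaining probability equally between $\pm a\delta_{z_0}$, for a fixed $z_0\in V$. Then $\mathbb E\xi=s/K$ and $\|\xi-s/K\|_1\le2a$.

Take independent copies $\xi_1,\dots,\xi_K$. Pass from $s$ to $\sum_i\xi_i$ by adding the centered vectors $\xi_i-s/K$ one at a time. By (5), each addition raises the expectation of $F$ by at most $2a^2$. The linear term in $\Psi_s$ has mean zero, so some realization $r=\sum_i\xi_i$ satisfies $\Psi_s(r)\le2Ka^2$.

Next we correct $r$. By (5),
$$\Psi_s(r+u)\le\Psi_s(r)+\langle u,f^r-f^s\rangle+\tfrac12\|u\|_1^2 .$$
If $|f^r(z)-f^s(z)|>3a$ for some $z\in V$, adding one of $\pm a\delta_z$ to $r$ therefore lowers $\Psi_s$ by more than $2a^2$. Since $\Psi_s\ge0$, this can be repeated at most $K$ times. When it stops, the first bound in (8) holds. The second follows from (6), because still $\Psi_s(r)\le2k^2/K$. ∎

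### 5.3 Why the correction is needed

Let $\mathcal H$ contain all labelings of $d$ points. The Gibbs learner's mean prediction at $x$ is $\tanh(\frac\beta2S'[y\mathbf 1_x])$. Let $t\to\infty$ and consider two distributions.

- The input is uniform and the label has mean $\mu=\min\{1,d/\beta\}$. Without any attack, the mean prediction is at most $1/2$, so the excess error is at least $\mu/4$.
- The input is constant and the label is a fair coin. The attacker moves the mean training label to $\pm\eta$, against the test majority. By Khintchine's inequality, the excess error is at least $\tanh(\beta\eta/2)/(2\sqrt{2n})$.

For every $\beta$, one of these is at least $c\min\{\sqrt{\eta d}\,n^{-1/4},n^{-1/2}\}$. When $n=d$ and $\eta=d^{-3/2}$, the Gibbs learner therefore loses $\Omega(d^{-1/2})$, whereas $\mathcal E=\tilde\Theta(d^{-3/4})$.

**Conclusion:** We determined how much control a small part of the training set can be made to exert over a set of predictions of any size. The main case left open is arbitrary replacement on very large or infinite domains. There, the upper bounds of Theorem 1 carry powers of $\log|\mathcal X|$. Theorem 3 removes this dependence for finite classes, but with a weaker agnostic rate. Our guarantees also assume private coins, and Algorithm 1 is not computationally efficient for general classes.

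## A Appendix

### A.1 Proof of Theorem 2

The proof pools the training and test sets, so that every attack lands in a family of tilts that does not depend on which examples are tested. We chain over this family using Proposition 5, and then bound the cost of regularization.

**Pooling.** Draw $t+n$ i.i.d. examples, with empirical measure $P$. Choose $n$ positions uniformly to form $T$, and let the rest form $S$. This gives $(S,T)$ the correct law. Condition on the $t+n$ examples, and let $V$ be the union of their menus. Then $\ln(2|V|+1)\le\Lambda$.

Every admissible $S'$ is supported on $V$ and satisfies
$$\|S'-P\|_1\le\|S'-S\|_1+\|S-P\|_1\le2\bar\eta. \tag{9}$$
By Lemma 4, $f_{S'}=f^s$ for some $s$ with $\|s\|_1\le k:=4\beta\bar\eta$. The family $\{f^s:\|s\|_1\le k\}$ depends only on $P$ and $V$.

**Chaining.** Let $J=\lceil\log_2n\rceil$. For each $s$ and $1\le j\le J$, let $r_j$ be given by Proposition 5 with $K=2^j$. Let $r_0=0$, which satisfies (8) with $K=1$ by (7). Write
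$$f^s=f^0+\sum_{j=1}^Jg_j+(f^s-f^{r_J}),\qquad g_j=f^{r_j}-f^{r_{j-1}}.$$
By (8) and the triangle inequality,
$$\|g_j\|_\infty\le9k2^{-j},\qquad\|g_j\|_P\le5k/\sqrt{b2^j}.$$
As $s$ varies, $g_j$ takes at most $\exp(3\cdot2^j\Lambda)$ values. So (2) gives
$$\mathbb E\sup_s(T-P)g_j\le13k\sqrt{\frac\Lambda{bn}}+\frac{18k\Lambda}n .$$
Also $\mathbb E(T-P)f^0=0$, and $|(T-P)(f^s-f^{r_J})|\le6k/n$ by (8). Since $\Lambda\ge1$ and $J+1\le\log_2(4n)$, summing yields
$$\mathbb E\sup_{S'}(T-P)f_{S'}\le\frac{18k}{b}\Gamma=\frac{72\bar\eta\Gamma}{\lambda},\qquad\lambda:=\frac b\beta. \tag{10}$$

**Regularization.** Comparing the minimizer of $\Phi_{S'}$ with a point mass at any $h$ gives
$$\beta S'f_{S'}\le b+\beta S'\ell_h+b/2 .$$
By (9), the means of any $[0,1]$-valued function under $S'$ and $P$ differ by at most $\bar\eta$. Hence
$$Pf_{S'}\le\min_hP\ell_h+2\bar\eta+3\lambda/2 .$$
Add (10), remove the conditioning, and use $\mathbb E\min_hP\ell_h\le\mathrm{OPT}$:
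$$\mathrm{Risk}\le\mathrm{OPT}+2\bar\eta+\frac{3\lambda}2+\frac{72\bar\eta\Gamma}\lambda .$$
If $7\sqrt{\bar\eta\Gamma}\le1$, the stated choice of $\lambda$ proves the theorem. Otherwise the claimed bound exceeds $1$ and is trivial. ∎

### A.2 Proof of Theorem 3

Pool the samples as above. Let $w'$ and $\pi$ be the Gibbs distributions of $S'$ and $P$. By (9), $w'\le e^{2\beta\bar\eta}\pi$, so $\mathrm{KL}(w'\|\pi)\le2\beta\bar\eta$. Comparison with point masses gives
$$Pf_\pi\le\min_hP\ell_h+\frac b\beta,\qquad Pf_{w'}\le\min_hP\ell_h+2\bar\eta+\frac b\beta. \tag{11}$$
The distribution $\pi$ does not depend on the split.

For the first bound, apply (1) with $g(h)=\tau(T-P)\ell_h$ and $\tau>0$. Hoeffding's lemma gives $\mathbb E_Te^{g(h)}\le e^{\tau^2/(8n)}$. By Jensen's inequality and optimization over $\tau$,
$$\mathbb E\sup_{S'}(T-P)f_{w'}\le\sqrt{\beta\bar\eta/n}.$$
Combine this with (11), and take $\beta=b^{2/3}(n/\bar\eta)^{1/3}$.

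For the second, use $g(h)=n(T-2P)\ell_h$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E_Te^{g(h)}\le1$. Thus
$$\mathbb E\sup_{S'}(T-2P)f_{w'}\le2\beta\bar\eta/n .$$
Combine this with (11), and take $\beta=\sqrt{bn/\bar\eta}$.

For the third, take $\beta=1/\bar\eta$. Then $Tf_{w'}\le e^2Tf_\pi$ and $\mathbb E_TTf_\pi=Pf_\pi$, so (11) applies. ∎

### A.3 Upper bounds in Theorem 1

We reduce to a finite class and a sample of controlled size. By monotonicity in $n$, we may assume $n\le\lceil d/\eta^2\rceil$, since at that value both rates are $O(\eta)$. We may also assume $\eta d/n\le1$, since otherwise both rates equal $1$.

Put $t_0=\lceil(n+3\ln(1/\eta))/\eta\rceil$. The learner privately chooses two disjoint, uniformly random blocks of $t_0$ training positions.

Under label poisoning, it forms $\mathcal H_0\subseteq\mathcal H$ by keeping one hypothesis for each labeling of the first block's inputs. The attacker cannot alter these inputs. By Section 2.2, $\ln|\mathcal H_0|\le CdL$ and
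$$\mathbb E\min_{h\in\mathcal H_0}\mathcal D\ell_h\le\mathrm{OPT}+CLd/t_0\le\mathrm{OPT}+CL\eta d/n. \tag{12}$$
Under arbitrary replacement, it takes $\mathcal H_0=\mathcal H$, and again $\ln|\mathcal H_0|\le d\ln(|\mathcal X|+1)\le CdL$.

The learner then runs the algorithm of Theorem 2 or Theorem 3 on the second block, with class $\mathcal H_0$ and budget $2\eta$.

Fix $S,T,S'$. By Chernoff's bound, the second block contains more than $2\eta t_0$ altered positions with probability at most $e^{-\eta t_0/3}\le\eta$. The expected test loss is therefore at most $\eta$ plus the average, over the blocks, of the worst loss under a $2\eta$-attack on the second block. This bound does not depend on $S'$.

Given the block positions and the clean first block, the clean second block and $T$ are independent i.i.d. samples. So Theorems 2 and 3 apply with
$$\bar\eta\le3\eta,\qquad b\le CdL,\qquad\Lambda\le CL,\qquad\log_2(4n)\le CL.$$
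Theorem 2 and (12) give
$$\mathcal E\le C\Big(\eta+L^{3/2}\sqrt{\eta d/n}+L\sqrt\eta\,(d/n)^{1/4}\Big).$$
The last two bounds of Theorem 3 give $\mathcal E_0\le CL\rho_0$. In both cases, the extra term in (12) is absorbed because $\eta d/n\le\min\{\eta d,\sqrt{\eta d/n}\}$. ∎

### A.4 Lower bounds in Theorem 1

We draw $\mathcal D$ at random on $d$ shattered points, and bound the average excess error of an arbitrary learner under a randomized attack.

In each attack below, once $\mathcal D$, $T$ and the attacker's plan are fixed, training labels are changed independently, each with probability at most $\eta/2$. The budget is then exceeded with probability at most $e^{-\eta t/6}$, in which case the attacker does nothing. We analyze the attacks without this truncation and subtract $e^{-\eta t/6}$ at the end. By the assumption on $t$, that costs an arbitrarily small constant multiple of $\eta$.

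**The agnostic term $\eta$.** Use one input, with label mean $\eta$ or $-\eta$ chosen at random. Flipping majority labels with total probability $\eta/2$ makes the training labels fair coins. The average error is then $1/2$, while $\mathrm{OPT}=(1-\eta)/2$.

**The other agnostic terms.** Put
$$\varphi=\tfrac15\min\{1,\sqrt{d/n}\},\qquad\gamma=\min\big\{\varphi,\ \eta\max\{1,d/n\}\big\},\qquad M=\big\lfloor\sqrt{\varphi/\gamma}\big\rfloor\ge1 .$$
The input is uniform on the $d$ points. Each point has a label mean $\theta$, drawn independently and uniformly from $\{j\gamma:|j|\le M\}\subset[-1,1]$. Then
$$\mathbb E\,\mathrm{OPT}=\frac{1-\mathbb E|\theta|}2,\qquad\mathbb E|\theta|=\gamma\frac{M(M+1)}{2M+1}\ge\frac{\sqrt{\gamma\varphi}}3 .$$

Condition on the test inputs. Call a point *active* if it occurs $m$ times among them, with $1\le m\le1+2n/d$. Let $\bar Y$ be the mean of its $m$ test labels, and $\bar Y_+$ the positive part. For $\theta\ge0$, stochastic monotonicity and Khintchine's inequality give
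$$\mathbb E_\theta\bar Y_+\ge\mathbb E_0\bar Y_+\ge\frac1{2\sqrt{2m}}\ge\varphi .$$
Put $G_j=\gamma\sum_{i=j}^Mi$ for $1\le j\le M$, and $G_{M+1}=0$. Then $G_j\le\gamma M^2\le\varphi$.

The attacker chooses a new mean $\theta'$ at each point, independently:

- At an active point with $\theta=j\gamma>0$ and $\bar Y>0$, it sets $\theta'=\theta-\gamma$ with probability $G_j/\mathbb E_\theta\bar Y_+$.
- At an active point with $\theta<0$, it uses the mirror image of this rule.
- In all other cases, $\theta'=\theta$.

At an active point with $\theta=j\gamma>0$, we have
$$\mathbb E[\bar Y\mathbf 1_{\text{moved}}\mid\theta]=G_j,\qquad\mathbb E[\bar Y\mathbf 1_{\text{not moved}}\mid\theta]=j\gamma-G_j=-G_{j+1}.$$
The value $\theta'=j\gamma$ arises either by staying at $j\gamma$ or by moving from $(j+1)\gamma$. The prior is uniform, so these two contributions cancel. The same holds at negative values, and at zero by symmetry. Thus $\mathbb E[\bar Y\mid\theta']=0$. By exchangeability, each test label at an active point is a fair coin given $\theta'$.

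To implement a move from $\theta>0$, flip each positive training label at that point with probability $\gamma/(1+\theta)$. Moves from $\theta<0$ are symmetric. At most $\min\{n,d\}$ points move, so a training example is changed with probability at most $\gamma\min\{n,d\}/(2d)\le\eta/2$.

Given $T$ and all the old and new means, $S'$ is i.i.d. with label means $\theta'$. Hence, given the test inputs and the new means, $S'$ carries no further information about the test labels. The construction is also independent across points. Every learner therefore has expected error $1/2$ at an active point, and at least $(1-\mathbb E|\theta|)/2$ at any other point.

By Markov's inequality, a given test example lies at an active point with probability at least $1/2$. The average excess error is thus at least
$$\mathbb E|\theta|/4\ge\sqrt{\gamma\varphi}/12 .$$
For $n\le d$, this is at least $c\min\{1,\sqrt{\eta d/n}\}\ge c\rho/3$. For $n>d$ and $\varphi\ge\eta$, it is at least $c\sqrt\eta\,(d/n)^{1/4}$, which again has the order of $\rho$. For $n>d$ and $\varphi<\eta$, we have $\rho=O(\eta)$, and the first construction suffices. Hence $\mathcal E\ge c\rho$.

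**The realizable case.** Put $q=\lceil\sqrt{\eta dn}\rceil$ and $p=\min\{\eta/(2q),1/d\}$. Give $d-1$ *light* points mass $p$ each, and put the remaining mass on the last point. Each point has a fixed label, chosen independently and uniformly. Shattering ensures $\mathrm{OPT}=0$.

Let $B\sim\mathrm{Bin}(n,(d-1)p)$ count the test examples at light points. The attacker takes the first $\min\{q,B\}$ of them, and sets all training labels at their inputs to $+1$. These inputs have total mass at most $qp\le\eta/2$. Their true labels are independent of the learner's view, so the expected error is at least $\mathbb E\min\{q,B\}/(2n)$.

With $B'\sim\mathrm{Bin}(n-1,(d-1)p)$, Jensen's inequality gives
$$\mathbb E\min\{q,B\}\ge\mathbb E\frac{qB}{q+B}=q\,\mathbb EB\cdot\mathbb E\frac1{q+1+B'}\ge\frac{q\,\mathbb EB}{2q+\mathbb EB}\ge\frac{\min\{q,\mathbb EB\}}3 .$$
Since $d\ge2$, we have $\mathbb EB\ge\min\{\eta dn/(4q),n/2\}$. If $\eta dn\le1$, then $q=1$ and the error is at least $c\eta d$. Otherwise $q\le2\sqrt{\eta dn}$, and the error is at least $c\min\{1,\sqrt{\eta d/n}\}$.

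Finally, a single light point of mass $\eta/2$, whose training labels are always overwritten, forces error $\eta/4$. Together these bounds give $\mathcal E_0\ge c\rho_0$. ∎
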